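# Stabilizing control from noisy data: A free Youla–Kučera parameter for each component of the set of robust SISO controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Youla–Kučera parameterization lets a learning agent search over stabilizing controllers without constraints, provided the plant is known exactly. Noisy data determine only a set of plants. We consider any compact set of strictly proper, single-input, single-output linear plants, with no assumption of convexity, connectedness, small size or open-loop stability. We prove that every connected component of the set of linear time-invariant controllers stabilizing all these plants is diffeomorphic to a Hilbert space of stable Youla–Kučera parameters. Given one controller in the component, the diffeomorphism multiplies an arbitrary stable parameter by a uniquely determined causal filter. No continuous, robustly stabilizing parameterization on a connected domain that contains this controller can reach more. If the plant set is connected and its frequency-response templates have no holes, every robustly stabilizing controller is reached. Worst-case sensitivity bounds can be built in as well. The component theorem is false for plants with two inputs and two outputs.

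## 1. Introduction

A controller that is being trained must keep its plant stable. Lawrence, Loewen, Wang, Forbes and Gopaluni [1] arrange this through the Youla–Kučera (YK) parameterization [2–4]. A Hankel matrix of recorded data acts as an internal model, and a reinforcement learning (RL) agent adjusts a stable parameter. With exact data, each stable linear parameter gives a stabilizing controller, and each linear stabilizing controller is obtained.

Noise removes this guarantee. Even when the noisy Hankel model is stable, any nonzero model error leaves some stable parameter that destabilizes the plant. The controllers that the data justify are those that stabilize every plant consistent with the record. That set of plants is generally nonconvex [5]. The usual remedy is to enclose it in a ball and bound the gain of the parameter, which discards valid controllers.

This paper asks whether robustly stabilizing controllers have a free parameter of their own. For single-input, single-output (SISO) plants, the setting of [1], they do. The only obstruction is that they may form several connected components.

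### 1.1. Contributions

Let $\mathcal P$ be a compact set of strictly proper SISO plants, and let $K_0$ stabilize all of them. For stable plants one can take $K_0=0$. All controllers in this paper are linear and time-invariant.

Theorem 1 constructs a diffeomorphism from the whole space of stable parameters onto the component of $K_0$ in the set of controllers that stabilize $\mathcal P$. It agrees with the classical parameterization on any prescribed ball strictly inside the small-gain bound. Finite sets $\mathcal P$ are allowed, so the theorem also describes the simultaneous stabilizers of any number of SISO plants.

Theorem 7 identifies the component by a test that does not involve causality. For connected $\mathcal P$, the test is carried out one frequency at a time, and it gives a sufficient condition for there to be only one component. Section 4 draws the consequences for RL and adds worst-case performance bounds. Sections 5 and 6 show that the restriction to one component is necessary in general, and that Theorem 1 fails for $2\times2$ plants.

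### 1.2. Related work

Noisy Hankel models are analyzed further in [6]. Learning methods based on the YK parameterization handle uncertainty by restricting the gain of the parameter [7, 8]. Data informativity gives exact tests for quadratic stabilization and performance under quadratic noise bounds [9, 10].

Descriptions of all robustly stabilizing controllers are known for special plant sets: norm balls [11, 12], pairs of plants [4], and convex sets entering the characteristic function affinely. The last result, due to Rantzer and Megretski [13], is the closest predecessor of Theorem 1. For three plants, even the existence of a common stabilizer cannot be decided by rational operations [14]. We do not decide existence. We describe the solutions once one is given, and we know of no earlier description for general plant sets.

Several ideas in the proof are borrowed. Templates come from quantitative feedback theory [15], and the view of stabilization as avoidance is developed in [16]. Filtering the parameter for robustness is standard in internal model control [17]. Our filter solves a nonlinear Riemann–Hilbert problem. For families of simple closed curves, such problems were solved by Shnirel'man [18] and Forstnerič [19]; see also [20]. Helton and Marshall [21] developed this theory for scalar frequency-domain optimization with simply connected constraint sets.

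Our constraint sets can be multiply connected, so our curves can cross themselves. We handle this with fiberwise universal covers, a device of Ilyashenko [22], and a length–area estimate of the kind used by Gromov [23].

### 1.3. Notation

The variable $z$ is the unit delay, so stable transfer functions are holomorphic in the open unit disc $\mathbb D$. The unit circle is $\mathbb T$, and $\mathbb D_\rho=\{|z|<\rho\}$. The disc algebra $A(\mathbb D)$ carries the supremum norm $\|\cdot\|_\infty$. We put $f^*(z)=\overline{f(\bar z)}$ and call $f$ *symmetric* if $f^*=f$.

Let $\mathcal W$ be the Sobolev space of functions on $\mathbb T$ with one square-integrable derivative. Our stable parameters form the real Hilbert space

$$\mathcal A=\Big\{Q=\sum_{j\ge0}Q_jz^j:\ Q_j\in\mathbb R,\ \ \|Q\|^2=\sum_j(1+j^2)Q_j^2<\infty\Big\}.$$

These are the symmetric members of $A(\mathbb D)$ with boundary values in $\mathcal W$. They include all stable real-rational functions, and polynomials are dense.

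We use the following standard facts.

- Members of $\mathcal A$ are Hölder continuous with exponent $1/2$ on $\overline{\mathbb D}$.
- $\mathcal A$ is an algebra, in which elements without a common zero in $\overline{\mathbb D}$ satisfy a Bézout identity.
- Composition with a smooth function is a smooth operation on $\mathcal W$.

For real-valued even and odd functions in $\mathcal W$, respectively, define

$$\mathsf C\Big(\sum_{j\ge0} c_j\cos jt\Big)=\sum_{j\ge0} c_jz^j,\qquad \mathsf S\Big(\sum_{j\ge1} c_j\sin jt\Big)=\sum_{j\ge1} c_jz^j .$$

These bounded operators produce a member of $\mathcal A$ with prescribed real or imaginary part on $\mathbb T$. Smoothness is always meant in the real sense.

## 2. Background

A *plant* $P=b/a$ is a pair $(a,b)\in A(\mathbb D)^2$ with $a(0)=1$ and $b(0)=0$. A *controller* $K=Y/X$ is a pair $(X,Y)\in\mathcal A^2$, taken up to an invertible factor. It *stabilizes* $P$ if $aX+bY$ has no zero in $\overline{\mathbb D}$. This is internal stability of the negative feedback loop [4].

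**Assumption 1.** The plant set $\mathcal P\subset A(\mathbb D)^2$ is compact and closed under $*$. It contains a nominal plant $(\hat a,\hat b)\in\mathcal A^2$.

**Assumption 2.** A controller $K_0=Y_0/X_0$ stabilizes every plant in $\mathcal P$.

Any nonempty compact set of plants given by real polynomials of bounded degree satisfies Assumption 1. Complex coefficients are admitted for use in Corollary 9.

### 2.1. Plants consistent with a noisy Hankel matrix

Consider a record $\{u_t,y_t\}_{t=0}^{N-1}$ whose output noise $\omega$ lies in a known compact set $\mathcal N\subset\mathbb R^N$. Suppose the plant has order at most $n$ and poles of modulus at most $\bar\rho$. Write $H_{n+1}(\cdot)$ for the Hankel matrix with $n+1$ rows.

Real polynomials $a=1+a_1z+\dots+a_nz^n$ and $b=b_1z+\dots+b_nz^n$ are *consistent* with the record if they obey the pole bound and

$$[\,a_n\ \cdots\ a_1\ \ 1\,]\,H_{n+1}(y-\omega)=[\,b_n\ \cdots\ b_1\ \ 0\,]\,H_{n+1}(u)\quad\text{for some }\omega\in\mathcal N. \tag{1}$$

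If $H_{n+1}(u)$ has full row rank, the triples $(a,b,\omega)$ satisfying these conditions form a closed and bounded set. The consistent plants therefore satisfy Assumption 1, and they include the true plant. If $\bar\rho<1$, Assumption 2 holds with $K_0=0$. No signal-to-noise condition is needed.

### 2.2. The Youla–Kučera parameterization under model error

Normalize $K_0$ so that $\hat aX_0+\hat bY_0=1$. The stabilizers of the nominal plant correspond bijectively to the elements $q\in\mathcal A$ through

$$K(q)=\frac{Y_0+\hat a q}{X_0-\hat b q}. \tag{2}$$

Indeed, if $\hat aX+\hat bY=1$, then $q=X_0Y-Y_0X$. We give controllers the topology and smooth structure of the coordinate $q$. Another choice of $K_0$ only translates this coordinate.

For $(a,b)\in\mathcal P$, the characteristic function under $K(q)$ is $(aX_0+bY_0)(1+\Delta q)$, where

$$\Delta=\frac{b\hat a-a\hat b}{aX_0+bY_0}.$$

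These errors form a compact set $\mathcal D\subset A(\mathbb D)$. It is closed under $*$, it contains $0$, and its members vanish at $z=0$. The controllers that stabilize all of $\mathcal P$ correspond exactly to

$$\mathcal S=\{q\in\mathcal A:\ 1+\Delta(z)q(z)\neq0\ \text{ for all }\Delta\in\mathcal D,\ z\in\overline{\mathbb D}\}.$$

This set is open. Let $\mathcal S_0$ be its component containing $0$, and put $\delta=\max_{\Delta\in\mathcal D}\|\Delta\|_\infty$.

For stable plants written as $(1,P)$, with $K_0=0$, formula (2) is the controller $q/(1-\hat Pq)$ of [1], and $\Delta=P-\hat P$.

## 3. On the structure of the robustly stabilizing set

**Theorem 1 (Robust YK parameterization).** *Let Assumptions 1 and 2 hold, and fix $r>0$ with $r\delta<1$. There is a $C^\infty$ diffeomorphism $\Psi:\mathcal A\to\mathcal S_0$ with the following properties.*

*(a) $\Psi(Q)=\lambda_QQ$ for a filter $\lambda_Q\in\mathcal A$.*

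*(b) $\Psi(Q)=Q$ whenever $\|Q\|_\infty\le r$.*

*(c) For each $B$ there is $M(B)<\infty$ such that $\|Q\|_\infty\le B$ implies*

$$\|\Psi(Q)\|_\infty\le M(B),\qquad \|(1+\Delta\Psi(Q))^{-1}\|_\infty\le M(B)\quad\text{for all }\Delta\in\mathcal D .$$

**Remark.** Any robust stabilizer can serve as $K_0$. Since $\mathcal A$ is separable, $\mathcal S$ is a disjoint union of at most countably many diffeomorphic copies of $\mathcal A$. In particular, each component is contractible.

We first remove the constraint at each frequency separately. That step destroys causality, which we then restore by a change of phase.

### 3.1. Removing the constraint at each frequency

For $z\in\overline{\mathbb D}$, let $\Omega_z$ be the component of $0$ in

$$\{k\in\mathbb C:\ 1+\Delta(z)k\ne0\ \text{ for all }\Delta\in\mathcal D\}.$$

The topology of $\Omega_z$ can change with $z$, but its universal cover is always a topological plane. Appendix A proves that the covering maps can be chosen smoothly.

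**Lemma 2.** *There is a smooth map $(z,\zeta)\mapsto E_z(\zeta)$ on $\overline{\mathbb D}\times\mathbb C$ such that:*

*(a) each $E_z$ is an orientation-preserving local diffeomorphism and a covering map from $\mathbb C$ onto $\Omega_z$;*

*(b) $E_z(\zeta)=\zeta$ for $|\zeta|\le r$;*

*(c) $E_{\bar z}(\bar\zeta)=\overline{E_z(\zeta)}$.*

Fix such a map. A *lift* of a continuous function $q$ on $\overline{\mathbb D}$ is a continuous function $\zeta$ with $q(z)=E_z(\zeta(z))$.

**Lemma 3.** *A function has at most one lift, and the lift of a symmetric function is symmetric. Suppose $q_s(z)$ is continuous on $\overline{\mathbb D}\times[0,1]$ and $1+\Delta q_s$ never vanishes, for any $\Delta\in\mathcal D$. If one $q_s$ has a lift, then all do, and the lifts are jointly continuous.*

*Proof.* The map $(z,\zeta)\mapsto(z,E_z(\zeta))$ is a local homeomorphism. Hence the set where two lifts agree is open and closed. It contains $z=0$, because $\Omega_0=\mathbb C$ makes $E_0$ bijective. Symmetry follows from uniqueness and Lemma 2(c).

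For each $z$, the path $s\mapsto q_s(z)$ stays in $\Omega_z$, so it lifts through the covering $E_z$. Cover the lifted path by finitely many neighborhoods on which $(z,\zeta)\mapsto(z,E_z(\zeta))$ is invertible. The same local inverses give the lifted paths for nearby $z$. This proves joint continuity. ∎

### 3.2. A causal filter for every parameter

We seek a real phase $\theta$ for which $E_z(Qe^{i\theta})$ is the boundary value of a stable transfer function. Put $G_z(\zeta)=E_z(\zeta)/\zeta$, which equals $1$ for $|\zeta|\le r$, and define

$$\Gamma(z,c,w)=e^wG_z(ce^w),\qquad z\in\overline{\mathbb D},\quad c,w\in\mathbb C .$$

This smooth function equals $E_z(ce^w)/c$ for $c\ne0$, and $e^w$ for $c=0$. It is therefore a $2\pi i$-periodic local diffeomorphism in $w$.

Since its domain is simply connected, there is a unique smooth $\Lambda$ with

$$\frac{\partial\Gamma}{\partial(\operatorname{Im}w)}=ie^{\Lambda},\qquad \Lambda(z,0,w)=w .$$

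Conjugating all three arguments conjugates both $\Gamma$ and $\Lambda$.

Let $\mathcal C$ be the Banach space of symmetric continuous functions on $\overline{\mathbb D}$ with boundary values in $\mathcal W$.

**Definition.** A pair $(\lambda,w)\in\mathcal A\times\mathcal C$ is *admissible* for $Q\in\mathcal A$ if

$$\lambda(z)=\Gamma(z,Q(z),w(z))\ \text{ on }\overline{\mathbb D},\qquad \operatorname{Re}w=0\ \text{ on }\mathbb T. \tag{3}$$

On the circle we write $w=i\theta$, so $\theta$ is real, periodic and odd. For an admissible pair, $Qe^w$ is a lift of $\lambda Q$. In particular $\lambda Q\in\mathcal S$.

Moreover, $|Qe^w|=|Q|$ on $\mathbb T$. The functions $E_z(\zeta)$ and $(1+\Delta(z)E_z(\zeta))^{-1}$ are bounded on the compact set where $z\in\mathbb T$, $|\zeta|\le B$ and $\Delta\in\mathcal D$. The maximum principle gives

$$\|Q\|_\infty\le B\quad\Longrightarrow\quad\|\lambda Q\|_\infty\le M(B),\quad\|(1+\Delta\lambda Q)^{-1}\|_\infty\le M(B). \tag{4}$$

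We will use *local inversion* of the first equation in (3) in two ways. First, a continuous solution $w$ is locally a smooth function of $(z,Q(z),\lambda(z))$, so its boundary values automatically lie in $\mathcal W$. Second, by the implicit function theorem in $\mathcal C$, a small change of $(Q,\lambda)$ gives a unique nearby solution $w$, which depends smoothly on $(Q,\lambda)$.

The linearized boundary problem has a classical explicit solution.

**Lemma 4.** *Let $\alpha,\beta\in\mathcal W$ be symmetric. There are a unique $\mu\in\mathcal A$ and a unique real odd $\eta\in\mathcal W$ with $\mu=ie^\alpha\eta+\beta$ on $\mathbb T$. They are*

$$h=\mathsf S(\operatorname{Im}\alpha),\qquad \mu=e^h\,\mathsf C\big(\operatorname{Re}(\beta e^{-h})\big),\qquad \eta=-ie^{-\alpha}(\mu-\beta). \tag{5}$$

*Proof.* The function $e^{\alpha-h}$ is positive on $\mathbb T$. Thus $\eta$ is real exactly when $\operatorname{Re}(\mu e^{-h})=\operatorname{Re}(\beta e^{-h})$. This determines $\mu e^{-h}\in\mathcal A$. The resulting $i\eta$ is symmetric, so $\eta$ is odd. ∎

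The main estimate is the following. Its proof is in Appendix B.

**Proposition 5.** *For each $B$ there is $C(B)$ such that every admissible pair for a parameter with $\|Q\|\le B$ satisfies $\|\lambda\|+\|\theta\|_{\mathcal W}\le C(B)$.*

**Proposition 6.** *Every $Q\in\mathcal A$ has exactly one admissible pair $(\lambda_Q,w_Q)$. The pair depends smoothly on $Q$.*

*Proof.* *(Local continuation)* Consider the equation $\lambda=\Gamma(z,Q,i\theta)$ on $\mathbb T$, with unknowns $\lambda\in\mathcal A$ and real odd $\theta\in\mathcal W$. Its derivative in $(\lambda,\theta)$ is invertible by Lemma 4, with $\alpha=\Lambda(z,Q,i\theta)$.

Near an admissible pair, the implicit function theorem therefore gives a locally unique smooth solution $Q\mapsto(\lambda,\theta)$. Local inversion supplies $w$ on $\overline{\mathbb D}$, and its local uniqueness forces $w=i\theta$ on $\mathbb T$. So admissible pairs continue smoothly and uniquely under small changes of $Q$.

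*(Closedness)* Fix $Q$. Let $(\lambda_s,w_s)$ be a continuous branch of admissible pairs for $sQ$, on a subinterval of $[0,1]$ with endpoint $s_*$. We show that the branch converges to an admissible pair as $s\to s_*$.

The derivative of $(\lambda_s,\theta_s)$ is given by (5), with

$$\alpha=\Lambda(z,sQ,i\theta_s),\qquad \beta=\frac{\partial}{\partial\tau}\Big|_{\tau=s}\Gamma(z,\tau Q,i\theta_s). \tag{6}$$

Proposition 5 bounds this derivative in $\mathcal A\times\mathcal W$. Hence $(\lambda_s,\theta_s)$ has a limit $(\lambda_*,\theta_*)$ there. By (4), $q_*=s_*\lambda_*Q$ lies in $\mathcal S$. By Lemma 3, the lifts $\zeta_s=sQe^{w_s}$ converge uniformly to the lift $\zeta_*$ of $q_*$.

Put $\xi_s=e^{w_s}$. We examine two relatively open sets that cover $\overline{\mathbb D}$.

- On $\{\zeta_*\ne0\}$ we have $s_*Q\ne0$. Indeed, $Q(z)=0$ gives $\zeta_s(z)=0$ for all $s$, while $s_*=0$ gives $q_*\equiv0$ and hence $\zeta_*\equiv0$. So $\xi_s$ converges locally uniformly there to $\zeta_*/(s_*Q)$, which has no zeros.
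- On $\{|\zeta_*|<r\}$ we have $\xi_s=\lambda_s$ locally, for $s$ near $s_*$. So $\xi_s$ converges locally uniformly there to $\lambda_*$. At points of $\mathbb T$ the limit has modulus one. At interior points it is nonzero by Hurwitz's theorem, unless $\lambda_*\equiv0$. In that case $\zeta_*\equiv0$, so this set would contain $\mathbb T$, a contradiction.

Thus $\xi_s$ converges uniformly to a function without zeros. Its logarithm $w_s$ is continuous in $s$, so it also converges uniformly. The limiting pair is admissible.

*(Existence and uniqueness)* For $Q=0$, equation (3) reads $\lambda=e^w$. Then $w$ is holomorphic, imaginary on $\mathbb T$, and real at $0$. Hence $(\lambda,w)=(1,0)$.

By the first two steps, every branch over $s\mapsto sQ$ extends to all of $[0,1]$. Starting at $s=0$ proves existence. Two admissible pairs for $Q$ extend to branches that meet at $s=0$. The set where these branches agree is open and closed, so they coincide. ∎

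### 3.3. Proof of Theorem 1

Define $\Psi(Q)=\lambda_QQ$. This is a smooth map into $\mathcal S$ with $\Psi(0)=0$, so its image lies in $\mathcal S_0$. Property (b) holds because $(1,0)$ is admissible when $\|Q\|_\infty\le r$. Property (c) is (4).

*(Injectivity)* If $\Psi(Q_1)=\Psi(Q_2)$, uniqueness of lifts gives $Q_1e^{w_1}=Q_2e^{w_2}$. Unless both parameters vanish identically, $w_2-w_1$ is continuous and holomorphic off a discrete subset of $\mathbb D$. It is therefore holomorphic. Being imaginary on $\mathbb T$ and real at $0$, it vanishes. So $Q_1=Q_2$.

*(Surjectivity)* The open connected set $\mathcal S_0$ is path connected, so its members have lifts by Lemma 3. We prove that

$$\text{every }q\in\mathcal A\text{ that has a lift belongs to }\Psi(\mathcal A). \tag{7}$$

Assume $q\not\equiv0$, and let $\zeta$ be its lift. Locally $\zeta$ is a smooth function of $(z,q(z))$, so its boundary values lie in $\mathcal W$. Split the zeros of $q$ in $\overline{\mathbb D}$ into

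$$Z_1=\{\zeta=0\},\qquad Z_2=\{q=0,\ |\zeta|\ge r\}.$$

These sets are compact, disjoint and invariant under conjugation. They exhaust the zeros by Lemma 2(b).

We use the inner–outer factorization of $q$ [24, Ch. II]. Since $q$ is continuous, its singular measure is carried by $Z_1\cup Z_2$. Split the inner factor as $I_1I_2$, assigning to $I_j$ the zeros and the singular measure in $Z_j$.

Let $O_1$ and $O_2$ be the outer functions with boundary moduli $|\zeta|$ and $|G_z(\zeta)|$. The logarithms of these moduli are integrable, because their product is $|q|$ and they have no common zero. Set $Q=I_1O_1$ and $\lambda=I_2O_2$, choosing the constants so that both are symmetric and $q=\lambda Q$.

Near a point of $\mathbb T\setminus Z_1$, the factor $I_1$ extends holomorphically without zeros, and $\log|\zeta|$ agrees with a function in $\mathcal W$. Hence $Q$, $1/Q$ and $\lambda=q/Q$ are continuous up to the circle there, with boundary values locally in $\mathcal W$. Near a point of $\mathbb T\setminus Z_2$, the same holds for $\lambda$, $1/\lambda$ and $Q=q/\lambda$. Consequently $Q,\lambda\in\mathcal A$, the zeros of $Q$ lie in $Z_1$, and those of $\lambda$ lie in $Z_2$.

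Define $\xi=\zeta/Q$ off $Z_1$, and $\xi=\lambda$ on $\{|\zeta|<r\}$. The definitions agree on the overlap. The function $\xi$ is continuous, symmetric and nowhere zero, and

$$\zeta=Q\xi,\qquad \lambda=\xi\,G_z(Q\xi),\qquad |\xi|=1\ \text{ on }\mathbb T .$$

After changing the signs of $Q,\lambda,\xi$ if necessary, $\xi(0)>0$. Let $w$ be the continuous logarithm of $\xi$ that is real at $0$. Then $(\lambda,w)$ is admissible for $Q$, which proves (7).

*(Smoothness of the inverse)* Where $Q$ vanishes, $\lambda_Q=e^{w_Q}\ne0$. By the Bézout identity, multiplication $\mathcal A^2\to\mathcal A$ is a submersion at $(Q,\lambda_Q)$. So each $q$ near $\Psi(Q)$ factors as $Q_1\lambda_1$, smoothly in $q$, with factors near $(Q,\lambda_Q)$.

Local inversion gives a smoothly varying $w_1\in\mathcal C$ with $\lambda_1=\Gamma(z,Q_1,w_1)$. Put $g=\mathsf C(\operatorname{Re}w_1|_{\mathbb T})$. Since

$$\Gamma(z,ce^g,w-g)=e^{-g}\,\Gamma(z,c,w),$$

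the pair $(\lambda_1e^{-g},w_1-g)$ is admissible for $Q_1e^g$. Therefore $\Psi^{-1}(q)=Q_1e^g$, which is smooth in $q$. ∎

### 3.4. Which controllers are reached

The *template* at $z\in\mathbb T$ is the subset $\{b(z)/a(z):(a,b)\in\mathcal P\}$ of the Riemann sphere.

**Theorem 7.** *Let Assumptions 1 and 2 hold, let $q\in\mathcal S$, and put $K=K(q)$.*

*(a) We have $q\in\mathcal S_0$ if and only if $q$ is homotopic to $0$ through continuous functions $q_s$ on $\overline{\mathbb D}$ for which no $1+\Delta q_s$, $\Delta\in\mathcal D$, vanishes. The $q_s$ need not be holomorphic.*

*(b) Suppose $\mathcal P$ is connected. Then $q\in\mathcal S_0$ if and only if, for every $z\in\mathbb T$, the points $-1/K(z)$ and $-1/K_0(z)$ lie in the same component of the complement of the template.*

*(c) If $\mathcal P$ is connected and every template has connected complement, then $Q\mapsto K(\Psi(Q))$ is a bijection from $\mathcal A$ onto all controllers that stabilize $\mathcal P$.*

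**Remark.** Part (c) applies, for example, to compact sets of stable plants that are star-shaped about the nominal plant.

*Proof.* For (a), a path in $\mathcal S$ is such a homotopy. Conversely, the homotopy gives a lift by Lemma 3, and (7) applies.

For (b), consider at a fixed $z$ the Möbius map $k\mapsto-(X_0-\hat bk)/(Y_0+\hat ak)$. It sends $0$ to $-1/K_0$ and each $-1/\Delta$ to the corresponding $b/a$. The stated condition therefore says that $q(z)\in\Omega_z$ for all $z\in\mathbb T$. It is clearly necessary.

To prove sufficiency, let $h_\Delta=\log(1+\Delta q)$, normalized by $h_\Delta(0)=0$. This is jointly continuous in $\Delta$ and $z$. We claim that, for each $z\in\overline{\mathbb D}$,

$$q(z)\in\Omega_z\iff h_{\Delta_1}(z)-h_{\Delta_2}(z)\notin2\pi i(\mathbb Z\setminus\{0\})\ \text{ for all }\Delta_1,\Delta_2\in\mathcal D. \tag{8}$$

If $q(z)=0$, both sides hold because $\mathcal D$ is connected. Otherwise we use Eilenberg's criterion [25]: a point $p$ outside a compact set $V\subset\mathbb C$ lies in the unbounded component of $\mathbb C\setminus V$ exactly when $x-p$ has a continuous logarithm on $V$.

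Take $V=\{\Delta(z):\Delta\in\mathcal D\}$ and $p=-1/q(z)$. The left side of (8) then says that $1+xq(z)$ has a continuous logarithm on $V$. Since $\mathcal D$ is compact and connected, this holds exactly when $h_\Delta(z)$ depends only on $\Delta(z)$. That is the right side of (8).

Now assume that the conditions in (8) hold on $\mathbb T$, and fix an integer $j\ne0$. By the argument principle, the number of zeros of $h_{\Delta_1}-h_{\Delta_2}-2\pi ij$ in $\mathbb D$ is locally constant on the connected set $\mathcal D^2$. It is zero on the diagonal, and hence everywhere. Thus $q(z)\in\Omega_z$ throughout $\overline{\mathbb D}$.

Each $\Omega_z$ is a complementary component of a connected compact subset of the sphere, so it is simply connected. Hence $E_z$ is bijective, and the local homeomorphism $(z,\zeta)\mapsto(z,E_z(\zeta))$ has a continuous inverse on its image. This gives a lift of $q$, and (7) completes (b). Part (c) follows from (b) and Theorem 1. ∎

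## 4. Robustly stabilizing reinforcement learning control

### 4.1. Evaluating the parameterization

The proof of Proposition 6 describes $\Psi$ by a differential equation that uses $E_z$ only on the unit circle.

> **Algorithm 1: Robust controller from a free parameter**
>
> **Input:** the map $E$ of Lemma 2; any $Q\in\mathcal A$.
>
> 1. Set $(\lambda_0,\theta_0)=(1,0)$.
> 2. For $0\le s\le1$, integrate $\frac{d}{ds}(\lambda_s,\theta_s)=(\mu,\eta)$, where $(\mu,\eta)$ is given by (5) and (6).
> 3. Return the controller (2) with $q=\lambda_1Q$.

The solution exists on all of $[0,1]$ for every $Q$. Formula (5) also gives the derivative of $\lambda_Q$ in any direction $\dot Q$: take $\beta$ to be the derivative of $\Gamma(z,\cdot,i\theta)$ at $Q$ in that direction.

The result need not be rational, but it can be truncated. If $\|Q\|_\infty\le B$ and $\tilde q\in\mathcal A$ satisfies $\delta M(B)\|\tilde q-\Psi(Q)\|_\infty<1$, then the segment from $\Psi(Q)$ to $\tilde q$ lies in $\mathcal S$ by Theorem 1(c).

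### 4.2. Unconstrained learning over robust controllers

**Corollary 8.** *Under Assumptions 1 and 2:*

*(a) Any continuous map from a connected parameter space into $\mathcal S$ whose image contains $0$ has its image inside $\Psi(\mathcal A)$.*

*(b) For a continuous return $J:\mathcal S_0\to\mathbb R$, the supremum of $J(\Psi(Q))$ over polynomials $Q$ equals $\sup_{\mathcal S_0}J$.*

*(c) The local maxima of $J\circ\Psi$ on $\mathcal A$ correspond exactly to those of $J$ on $\mathcal S_0$. If $J$ is differentiable, so do the critical points.*

*Proof.* Continuous images of connected sets are connected, polynomials are dense in $\mathcal A$, and $\Psi$ is a diffeomorphism. ∎

In the setting of Section 2.1, an agent may thus choose arbitrary real coefficients for $Q$. Each resulting controller stabilizes the true plant, for every noise sequence in $\mathcal N$.

Performance requirements fit into the same construction. Let $S_P=aX/(aX+bY)$ and $T_P=1-S_P$. For weights $W_1,W_2\in\mathcal A$, consider the specification

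$$\big\|\,|W_1S_P|+|W_2T_P|\,\big\|_\infty<1\qquad\text{for all }P\in\mathcal P. \tag{9}$$

**Corollary 9.** *Under Assumption 1, every component of the set of controllers that stabilize $\mathcal P$ and satisfy (9) is diffeomorphic to $\mathcal A$, through a map of the form in Theorem 1.*

*Proof.* Enlarge $\mathcal P$ to the set of pairs

$$\big(a(1+c_1zW_1),\ b(1+c_2zW_2)\big),\qquad (a,b)\in\mathcal P,\quad c_1,c_2\in\overline{\mathbb D}.$$

This set satisfies Assumption 1. For a stabilizer of $\mathcal P$, its characteristic functions are

$$(aX+bY)\big(1+c_1zW_1S_P+c_2zW_2T_P\big).$$

They are all free of zeros exactly when $|zW_1S_P|+|zW_2T_P|<1$ on $\overline{\mathbb D}$ for every $P$. By the maximum principle this is (9). Apply Theorem 1 to the enlarged set, with $K_0$ in the given component. ∎

## 5. Examples

The plants in this section are stable, with $\hat P=0$ and $K_0=0$. Thus $\mathcal D$ is the set of plant transfer functions.

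### 5.1. The cost of enclosing the plant set

For the two plants $0$ and $z$,

$$\mathcal S=\mathcal S_0=\{(e^{zf}-1)/z:\ f\in\mathcal A\}.$$

The direct gain $q(0)=f(0)$ is arbitrary, whereas the small-gain condition permits only $|q(0)|<1$.

Passing to the convex hull $\{sz:0\le s\le1\}$ forbids $1+zq$ from meeting $(-\infty,0]$. This means $|\operatorname{Im}(zf)|<\pi$, and Schwarz's lemma gives $|q(0)|\le4$. So even an exact method applied to the convex hull loses an unbounded range of gains.

### 5.2. Several components

Take the two plants $0$ and $D=z(1+4z^2)$. For each integer $j$, the entire function $q_j=(e^{4\pi jz}-1)/D$ belongs to $\mathcal S$. The quantity $h_D(i/2)\in2\pi i\mathbb Z$, with $h_D$ as in Section 3.4, is locally constant on $\mathcal S$. It equals $2\pi ij$ at $q_j$. Hence there are infinitely many components.

Connectedness of $\mathcal P$ alone does not ensure a single component. The plants $e^{4\pi sz}-1$, $0\le s\le1$, are stabilized by both $K=0$ and $K=1$. The template at $z=i$ is a circle around $-1$, so Theorem 7(b) places these controllers in different components.

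## 6. Discussion and conclusions

### 6.1. Multivariable systems

Lawrence et al. [1] raise two extensions, to unstable plants and to multivariable plants. Theorem 1 covers unstable SISO plants once one robust stabilizer is known. For multivariable plants it fails.

**Proposition 10.** *Let $D=z(1+4z^2)$. For the two $2\times2$ plants $0$ and $DI$, the set of common stabilizers*

$$\{q\in\mathcal A^{2\times2}:\ \det(I+Dq)\ne0\text{ on }\overline{\mathbb D}\}$$

*has a component that is not contractible.*

*Proof.* The traceless Hermitian $2\times2$ matrices $N$ with $N^2=I$ form a two-sphere. Taking real and imaginary parts entrywise, put

$$M_N(z)=4\pi z\operatorname{Re}N+8\pi z^2\operatorname{Im}N .$$

Then $M_N(i/2)=2\pi iN$, so $e^{M_N}=I$ at all three zeros of $D$. Thus $q_N=(e^{M_N}-I)/D$ is a common stabilizer.

Each common stabilizer defines a loop $s\mapsto(I+Dq)(is/2)$, $0\le s\le1$, in $GL_2(\mathbb C)$, based at $I$. Interpolating linearly in the exponent deforms the loops of the $q_N$ into

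$$e^{2\pi isN}=\cos(2\pi s)\,I+i\sin(2\pi s)\,N.$$

This is a map of degree $\pm2$ from the suspension of the two-sphere to $SU(2)$. It is therefore nontrivial in $\pi_3(GL_2(\mathbb C))$. A contraction of the sphere $\{q_N\}$ would deform it to a map depending only on $s$, which is null-homotopic. ∎

### 6.2. Conclusion

For compact sets of strictly proper SISO plants, the free parameter of Youla and Kučera survives uncertainty on each component of the robustly stabilizing set. A learning agent can therefore search without constraints over every linear controller that the data justify and that is continuously reachable from its starting point.

The guarantee concerns each fixed controller. It does not cover nonlinear parameters or rapid switching during training. Constructing $E$ requires uniformizing plane domains, and we give neither a complexity bound nor numerical experiments. The case of one input and several outputs, and its transpose, remains open.

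## Appendix A. Construction of the covering maps

*Proof of Lemma 2.* If $\delta=0$, take the identity. Assume $\delta>0$.

*(A continuous family)* By uniformization, there are a unique $R_z\in(0,\infty]$ and a unique holomorphic universal covering

$$\psi_z:\mathbb D_{R_z}\to\Omega_z,\qquad \psi_z(0)=0,\quad\psi_z'(0)=1.$$

We show that $z_n\to z$ implies $R_{z_n}\to R_z$ and $\psi_{z_n}\to\psi_z$ locally uniformly. This is a kernel theorem of Hejhal's type [26], and we include a proof to cover $R_z=\infty$. Abbreviate these objects by $R_n,\psi_n,R,\psi$, and let $V=\{\Delta(z):\Delta\in\mathcal D\}$.

For $\rho<R$, equicontinuity of $\mathcal D$ gives $\psi(\overline{\mathbb D}_\rho)\subset\Omega_{z_n}$ for large $n$. So $\psi=\psi_n\circ\varphi_n$ on $\mathbb D_\rho$, where $\varphi_n$ is holomorphic, $\varphi_n(0)=0$ and $\varphi_n'(0)=1$. Schwarz's lemma gives $R_n\ge\rho$. Hence $\liminf R_n\ge R$.

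Suppose $V$ has at least three points, so that $R<\infty$. The $\psi_n$ omit two finite values that converge to distinct finite limits. By Montel's theorem, any subsequence has a further subsequence along which $R_n\to R'\ge R$ and $\psi_n\to\psi_\infty$ on $\mathbb D_{R'}$.

Hurwitz's theorem, applied to each $1+\Delta(z_n)\psi_n$, shows that $\psi_\infty$ maps into $\Omega_z$. Its lift through $\psi$ maps $\mathbb D_{R'}$ to $\mathbb D_R$, fixes $0$, and has derivative one there. Schwarz's lemma forces $R'=R$ and $\psi_\infty=\psi$.

Otherwise $R=\infty$. Either $V=\{0\}$ and $\psi(\zeta)=\zeta$, or $V=\{0,x\}$ and $\psi(\zeta)=(e^{x\zeta}-1)/x$. In both cases $\varphi_n$ is injective on each fixed disc for large $n$. The first case is immediate. In the second, choose $\Delta$ with $\Delta(z)=x$ and observe that

$$\log(1+\Delta(z_n)\psi_n)\circ\varphi_n=\log(1+\Delta(z_n)\psi)\longrightarrow x\zeta$$

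locally uniformly. Koebe's distortion theorem now gives $\varphi_n\to\mathrm{id}$, and so $\psi_n\to\psi$.

It follows that

$$E^0_z(\zeta)=\psi_z\Big(\zeta\big/\sqrt{1+|\zeta|^2/R_z^2}\Big)$$

satisfies (a) and (c). It is jointly continuous, together with all its $\zeta$-derivatives.

*(The identity near zero)* Each $\Omega_z$ contains $\mathbb D_{1/\delta}$. Let $\phi_z$ be the branch of $(E^0_z)^{-1}$ on that disc which fixes $0$. Its derivative at $0$ is the identity. Hence the embeddings $\phi_{z,s}(\zeta)=\phi_z(s\zeta)/s$ join the inclusion, at $s=0$, to $\phi_z$, at $s=1$.

Choose a smooth radial cutoff $\chi$, compactly supported in $\mathbb D_{1/\delta}$ and equal to one on $\overline{\mathbb D}_r$. Define a time-dependent vector field whose value at $\phi_{z,s}(\zeta)$ is $\chi(\zeta)\,\partial_s\phi_{z,s}(\zeta)$, and which is zero elsewhere. Its time-one flow $F_z$ is a diffeomorphism of $\mathbb C$ that equals $\phi_z$ on $\overline{\mathbb D}_r$. Then $E^1_z=E^0_z\circ F_z$ satisfies (a)–(c), with the same continuity as $E^0$.

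*(Smoothing in $z$)* Extend $E^1$ to all $z\in\mathbb C$ by radial retraction onto $\overline{\mathbb D}$. Let $\{\chi_j(\zeta)\}$ be a locally finite smooth partition of unity by compactly supported radial functions. Put

$$E=\sum_j\chi_j\,(E^1*\eta_j),$$

where the $\eta_j$ are radial mollifiers in the variable $z$. This map is smooth and satisfies (b) and (c).

Given any positive continuous function $\varepsilon(\zeta)$, sufficiently narrow mollifiers give

$$|E-E^1|+\|D_\zeta E-D_\zeta E^1\|<\varepsilon(\zeta)\qquad\text{on }\overline{\mathbb D}\times\mathbb C.$$

The inverse function theorem for $E_z^1$ holds uniformly on compact sets of $(z,\zeta)$. For small enough $\varepsilon$, we may therefore write $E_z=E^1_z\circ k_z$, where $k_z(\zeta)$ is the unique nearby preimage and $\|Dk_z-I\|\le1/2$ everywhere. Such a $k_z$ is an orientation-preserving diffeomorphism of the plane. So (a) holds as well. ∎

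## Appendix B. The a priori estimate

*Proof of Proposition 5.* Constants depend only on $B$ and $E$. Functions on $\mathbb T$ are written in the variable $t$, where $z=e^{it}$. Define

$$\gamma(t,\vartheta)=\Gamma(e^{it},Q(e^{it}),i\vartheta),\qquad\text{so that}\qquad\lambda(t)=\gamma(t,\theta(t)).$$

Periodicity in $\vartheta$ and the maximum principle give $|\lambda|\le C$ on $\overline{\mathbb D}$.

We need a uniform form of local inversion. There is $\varepsilon>0$ such that, along any path in $\overline{\mathbb D}$ starting on $\mathbb T$,

$$\text{if }(z,Q,\lambda)\text{ stays within }d\le\varepsilon\text{ of its initial value, then }w\text{ stays within }Cd\text{ of its own.} \tag{B.1}$$

To see this, note that $\operatorname{Re}w=0$ at the starting point. By periodicity and compactness, the map $(z,c,w)\mapsto(z,c,\Gamma)$ has a local inverse there with uniform radius and Lipschitz constant. Since $w$ is continuous, it agrees with this inverse along the path.

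*(A global area bound)* Put

$$\sigma(t)=\frac1{2\pi}\int_0^{2\pi}\operatorname{Im}\big(\bar\gamma\,\partial_\vartheta\gamma\big)\,d\vartheta .$$

By Stokes' theorem, $\pi\sigma(t)$ is the integral over $|\xi|\le1$ of the Jacobian of $\xi\mapsto\xi G_z(Q(z)\xi)$. This Jacobian is positive. Thus $\sigma$ is a smooth positive function of $(z,Q(z))$, and it is even in $t$. Consequently $g=\mathsf C(-\tfrac12\log\sigma)$ satisfies $\|g\|\le C$.

Set

$$f=e^g\lambda,\qquad \tilde\gamma=e^g\gamma,\qquad m=1+|Q'|+|g'|\ \text{ on }\mathbb T,$$

so that $\|m\|_{L^2}\le C$. Define

$$\Phi(t,\vartheta)=\int_0^\vartheta\operatorname{Im}\big(\overline{\tilde\gamma}\,\partial_\vartheta\tilde\gamma\big)(t,\vartheta')\,d\vartheta' .$$

The choice of $g$ gives $\Phi(t,\vartheta+2\pi)=\Phi(t,\vartheta)+2\pi$. Hence $\partial_t\Phi$ is periodic in $\vartheta$, and

$$|\partial_t\Phi|+|\partial_t\tilde\gamma|\le Cm(t),\qquad|\tilde\gamma|+|\partial_\vartheta\tilde\gamma|\le C\qquad\text{for all }\vartheta\in\mathbb R. \tag{B.2}$$

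The chain rule now gives, almost everywhere on $\mathbb T$,

$$\operatorname{Im}\Big(\bar f\,\frac{df}{dt}\Big)=\frac d{dt}\Phi(t,\theta(t))+O(m(t)). \tag{B.3}$$

Since $\theta$ is periodic, Green's formula yields

$$2\iint_{\mathbb D}|f'|^2=\int_{\mathbb T}\operatorname{Im}(\bar f\,df)\le C. \tag{B.4}$$

*(Decay of area near the circle)* Fix $z_0\in\mathbb T$. For small $\rho$, let $U_\rho=\mathbb D\cap\{|z-z_0|<\rho\}$. Its boundary consists of an arc $t_1\le t\le t_2$ of $\mathbb T$ and a circular crosscut $L_\rho$. Put

$$A(\rho)=\iint_{U_\rho}|f'|^2,\qquad \ell(\rho)=\int_{L_\rho}|f'|\,|dz| .$$

We claim that, for some $\rho_0>0$,

$$A(\rho)\le C\big(\ell(\rho)^2+\rho^{1/2}\big)\qquad\text{for }0<\rho\le\rho_0. \tag{B.5}$$

Along $L_\rho$, the functions $Q$ and $g$ vary by $O(\rho^{1/2})$. So $\lambda$ varies by $O(\ell+\rho^{1/2})$. Choose $\rho_0$ and $\ell_0$ small enough that (B.1) applies when $\ell\le\ell_0$. For $\ell>\ell_0$, the claim follows from (B.4). For $\ell\le\ell_0$, write $\theta_j=\theta(t_j)$. Then (B.1), applied along the crosscut, gives

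$$|\theta_2-\theta_1|\le C(\ell+\rho^{1/2}). \tag{B.6}$$

This step uses the interior values of $w$. They prevent a short crosscut from joining different branches of a self-crossing curve $\gamma(t,\cdot)$.

Let $f_j=f(t_j)$. Green's formula gives

$$2A(\rho)=\int_{\partial U_\rho}\operatorname{Im}\big(\overline{(f-f_1)}\,df\big).$$

It is justified by polynomial approximation in $\mathcal A$, using $|p'(z)|\le\|p\|(1-|z|)^{-1/2}$ on the crosscut. The crosscut contributes at most $\ell^2$. Since $\int_{t_1}^{t_2}m\le C\rho^{1/2}$, (B.3) shows that the arc contributes

$$\Phi(t_2,\theta_2)-\Phi(t_1,\theta_1)-\operatorname{Im}\big(\bar f_1(f_2-f_1)\big)+O(\rho^{1/2}).$$

By (B.2), replacing $t_2$ by $t_1$ in $\Phi(t_2,\theta_2)$ and in $f_2=\tilde\gamma(t_2,\theta_2)$ costs $O(\rho^{1/2})$. What remains is

$$\int_{\theta_1}^{\theta_2}\operatorname{Im}\Big(\overline{\big(\tilde\gamma(t_1,\vartheta)-\tilde\gamma(t_1,\theta_1)\big)}\;\partial_\vartheta\tilde\gamma(t_1,\vartheta)\Big)\,d\vartheta=O(|\theta_2-\theta_1|^2).$$

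Together with (B.6), this proves (B.5).

*(Hölder continuity)* The Cauchy–Schwarz inequality gives $\ell^2\le\pi\rho A'(\rho)$ for almost every $\rho$. So for some $\kappa\in(0,1/4]$,

$$\kappa A\le\rho A'+\rho^{1/2},\qquad\text{that is,}\qquad(\rho^{-\kappa}A)'\ge-\rho^{-\kappa-1/2}.$$

Integrating from $\rho$ to $\rho_0$ and using (B.4), we obtain $A(\rho)\le C\rho^\kappa$, uniformly in $z_0$. The mean value inequality for $|f'|^2$ then gives

$$|f'(z)|\le C(1-|z|)^{\kappa/2-1}.$$

By the Hardy–Littlewood theorem [27, Thm. 5.1], this growth bound implies a uniform Hölder bound with exponent $\kappa/2$ for $f$ on $\overline{\mathbb D}$. The same follows for $\lambda$. By (B.1) and $\theta(0)=0$, it also follows for $\theta$.

*(The Sobolev bound)* The function $\alpha=\Lambda(z,Q,i\theta)$ now has bounded Hölder norm. The harmonic conjugate of such a function is uniformly bounded, so $h=\mathsf S(\operatorname{Im}\alpha)$ satisfies $\|h\|_\infty\le C$. Hence $p=e^{\alpha-h}$ is positive on $\mathbb T$, with $1/C\le p\le C$.

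Differentiating $\lambda(t)=\gamma(t,\theta(t))$ gives

$$z\lambda'(z)\,e^{-h}=p\,\frac{d\theta}{dt}-ie^{-h}\,\partial_t\gamma .$$

The left side belongs to the Hardy space $H^2$ and vanishes at $0$. Its real and imaginary parts therefore have equal $L^2$ norms. The first term on the right is real, so the imaginary part is bounded by $Cm$. Thus $\|\lambda'\|_{L^2}\le C$, and the same identity gives $\|d\theta/dt\|_{L^2}\le C$. ∎
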